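\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\Mean}{Mean}
\DeclareMathOperator{\Std}{Std}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Direct Proof of Optimality for Pearson Correlation Matching of Synthetic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Synthetic data often fail to reproduce the correlations of the data they imitate. Ounissi, J\"averg\r{a}rd, Zeghina and Muntean showed that the smallest correction achieving a target Pearson correlation matrix, with prescribed means and standard deviations, is unique and is given by a singular value decomposition. We give a short, self-contained proof of their theorem. The proposed solution, centered and multiplied by the transpose of the centered synthetic data, is a symmetric positive semidefinite matrix. Its symmetry shows that the solution has the right means, and the Cauchy--Schwarz inequality along its eigenvectors gives optimality and uniqueness together. The proof needs no parametrization of the admissible datasets by orthogonal maps, no matrix inverse and no matrix square root. It also covers singular target correlation matrices without change.
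\end{abstract}

\section{Introduction}\label{intro}

A synthetic table is useful as a substitute for real data only if it reflects how the real features depend on each other. When a generator distorts the correlations, its output can be repaired afterwards, either by resampling the rows~\cite{Wang} or by moving them. Ounissi, J\"averg\r{a}rd, Zeghina and Muntean~\cite{OJZM} took the second approach. Their main theorem gives a formula for the nearest table with the required means, standard deviations and Pearson correlations, and states that this table is unique.

Their proof has three stages. The admissible tables are first described as images of one table under orthogonal maps. The best map is then obtained from the Orthogonal Procrustes problem~\cite{Schonemann}. This map is not unique and need not preserve centered vectors, so a last stage uses a reduced singular value decomposition to show that the resulting table is nevertheless centered and unique. Related constructions for a prescribed Gram or covariance matrix appear in~\cite{Eldar,Camacho,Elser}. A second route is provided by the optimal linear map between two covariance matrices~\cite{DL,OP,BJL}, for which short proofs are available~\cite{AJ,Rayn}. That map is built from nested matrix square roots and must then be identified with the formula of~\cite{OJZM}.

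Both routes solve an auxiliary problem and translate the answer back. Can the formula be verified directly instead? We show that it can. Rather than comparing two centered tables, we compare their products with the transpose of the centered synthetic table. This multiplication loses no information, and it turns the objective into a trace. It also sends the proposed solution to a matrix whose eigenvectors and eigenvalues are already displayed in the statement of the theorem.

The estimate we then use is classical. Bounding a trace term by term along singular vectors is the usual way to find a nearest orthogonal matrix; see~\cite{GVL} and~\cite[Proposition~4]{BN}. Positive semidefiniteness of a cross product is likewise a known optimality criterion in Procrustes analysis~\cite{tenBerge}. Our contribution is to apply this estimate to the products themselves, which makes the first and last stages of the original proof unnecessary. The estimate and its equality case are proved in full below.

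\section{Background}\label{back}

We keep the notation of~\cite{OJZM}. A dataset is a matrix $X=[X_1,\dots,X_m]\in\mathbb{R}^{p\times m}$ whose columns are the features. We write $\langle X,Y\rangle=\tr(XY^T)$ and $\|X\|^2=\langle X,X\rangle$, and $\mathbf{1}\in\mathbb{R}^p$ is the vector of ones. Set
\[
\Mean(X)=\tfrac1p X^T\mathbf{1},\qquad
\bar X=X-\mathbf{1}\Mean(X)^T,\qquad
\Std(X_i)=\tfrac{1}{\sqrt p}\|\bar X_i\|.
\]
We call $X$ \emph{centered} if $\mathbf{1}^TX=0$; the matrix $\bar X$ is always centered. If no feature is constant, the Pearson correlation matrix $\Corr(X)$ is defined by
\begin{equation}\label{gram}
(\bar X^T\bar X)_{ij}=p\,\Std(X_i)\Std(X_j)\Corr(X)_{ij}.
\end{equation}
A matrix $B\in\mathbb{R}^{p\times m}$ is of \emph{full rank} if its columns are linearly independent. In that case $B^T$ can be cancelled on the right: $WB^T=0$ gives $BW^T=0$, and so $W=0$.

Apart from the Cauchy--Schwarz inequality in $\mathbb{R}^p$, we rely only on the following fact (see~\cite{GVL}), which is already needed to state the theorem.

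\begin{prop}[Singular value decomposition, SVD]
Every real $p\times p$ matrix can be written as $U\Sigma V^T$, where $U,V\in\mathbb{R}^{p\times p}$ are orthogonal and $\Sigma=\diag(s_1,\dots,s_p)$ with all $s_i\ge0$.
\end{prop}

No uniqueness property of the factors will be used.

\section{Methodology}\label{method}

We begin with a lemma that settles centering, optimality and uniqueness from a single identity.

\begin{lemma}\label{key}
Let $A,B\in\mathbb{R}^{p\times m}$, with $B$ centered and of full rank. Take any SVD $BA^T=U\Sigma V^T$ and set $Z=UV^TA$. Then $Z$ is centered and $Z^TZ=A^TA$. Moreover, every $Y\in\mathbb{R}^{p\times m}$ with $Y^TY=A^TA$ satisfies
\[
\langle Y,B\rangle\le\langle Z,B\rangle,
\]
with equality only for $Y=Z$.
\end{lemma}

\begin{proof}
We have $Z^TZ=A^TA$ because $UV^T$ is orthogonal. From $AB^T=V\Sigma U^T$ we get
\begin{equation}\label{identity}
ZB^T=U\Sigma U^T.
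\end{equation}
This matrix is symmetric, so $\mathbf{1}^TZB^T=\mathbf{1}^TBZ^T=0$. Cancelling $B^T$ shows that $Z$ is centered.

Let $u_1,\dots,u_p$ be the columns of $U$. Since $Y^TY=Z^TZ$, the vector $YB^Tu_i$ has the same length as $ZB^Tu_i=s_iu_i$, namely $s_i$. By the Cauchy--Schwarz inequality,
\[
\langle Y,B\rangle=\tr(YB^T)=\sum_{i=1}^p u_i^T(YB^Tu_i)\le\sum_{i=1}^p s_i=\tr(ZB^T)=\langle Z,B\rangle.
\]
If equality holds, each vector $YB^Tu_i$ has length $s_i$ and component $s_i$ along $u_i$, so it equals $s_iu_i$ (also when $s_i=0$). Thus $YB^T$ and $ZB^T$ agree on a basis, and cancelling $B^T$ gives $Y=Z$.
\end{proof}

We now deduce the main theorem of~\cite{OJZM}. There $\bar O$ is also assumed to be of full rank. We ask only that $\Corr(O)$ be defined.

\begin{theorem}[{cf.~\cite[Theorem~1]{OJZM}}]\label{main}
Let $O,S\in\mathbb{R}^{p\times m}$, $m<p$, where $O$ has no constant feature and $\bar S$ is of full rank. Fix $\mu\in\mathbb{R}^m$ and $\sigma_1,\dots,\sigma_m>0$, and call $X\in\mathbb{R}^{p\times m}$ admissible if
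\[
\Mean(X)=\mu,\qquad \Std(X_i)=\sigma_i\quad(1\le i\le m),\qquad \Corr(X)=\Corr(O).
\]
Set $N=\diag\bigl(\sigma_1/\Std(\bar O_1),\dots,\sigma_m/\Std(\bar O_m)\bigr)$, and take any SVD $\bar S(\bar ON)^T=U\Sigma V^T$. Then
\[
\hat S=UV^T\bar ON+\mathbf{1}\mu^T
\]
is admissible, and $\|\hat S-S\|<\|X-S\|$ for every other admissible $X$.
\end{theorem}

\begin{proof}
Put $A=\bar ON$ and $B=\bar S$. By~\eqref{gram} and the choice of $N$,
\begin{equation}\label{target}
(A^TA)_{ij}=p\,\sigma_i\sigma_j\Corr(O)_{ij}.
\end{equation}
Comparing \eqref{gram} with \eqref{target}, first on the diagonal and then off it, we see that $X$ is admissible exactly when
\[
X=Y+\mathbf{1}\mu^T,\qquad\text{with $Y$ centered and } Y^TY=A^TA.
\]
For such an $X$, we have $X-S=(Y-B)+\mathbf{1}(\mu-\Mean(S))^T$. The two summands are orthogonal because $Y-B$ is centered. Since $\|Y\|=\|A\|$, it follows that
\begin{equation}\label{distance}
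\|X-S\|^2=\|A\|^2+\|B\|^2+p\|\mu-\Mean(S)\|^2-2\langle Y,B\rangle.
\end{equation}
Only the last term depends on $X$. By Lemma~\ref{key}, the choice $Y=UV^TA$ gives an admissible $X$ and is the only minimizer.
\end{proof}

The proof is now complete. The next two remarks concern the hypotheses.

\begin{rmk}
The only property of $A\in\mathbb{R}^{p\times m}$ that we used is~\eqref{target}. Hence $O$ may have any number $n$ of rows. Rescale the $i$th column of $\bar O$ to length $\sqrt p\,\sigma_i$. If $n\le p$, pad the result with zero rows to obtain $A$, as in~\cite[Remark~1]{OJZM}. If $n>p$, pad the $m\times m$ triangular factor of its reduced QR decomposition instead.
\end{rmk}

\begin{rmk}
The rank assumption on $\bar S$ cannot be dropped. Suppose that $A$ is of full rank and $B$ is not, and let $Y+\mathbf{1}\mu^T$ be admissible. Then $Y$ has rank $m$ and $YB^T$ has smaller rank, so the column space of $Y$ contains a unit vector $w$ with $w^TYB^T=0$. The matrix $Y'=(I-2ww^T)Y$ is centered, differs from $Y$, and satisfies $Y'^TY'=Y^TY$ and $Y'B^T=YB^T$. By~\eqref{distance}, it gives a second admissible matrix at the same distance from $S$. In particular, the minimizer is never unique.
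\end{rmk}

\section{Further Considerations}\label{further}

\subsection{Comparison with Earlier Proofs}

\paragraph{The Procrustes route.}
The proof in~\cite{OJZM} writes each competitor as $Y=QA$ with $Q$ orthogonal. This requires extending the data to square matrices and inverting one of them (Lemmas~2 and~3 there). After quoting the Procrustes theorem, it identifies the row and column spaces of the factors of a reduced SVD $U_m\Sigma_mV_m^T$ and appeals to the uniqueness of $U_mV_m^T$ (Lemma~1 there). In our proof, $Q$ never appears. The equality of lengths $\|Yx\|=\|Zx\|$ takes the place of the parametrization, and the symmetry of~\eqref{identity} takes the place of the subspace analysis. What remains is about as long as the usual proof of the Procrustes theorem alone.

\paragraph{The transport route.}
The shortest alternative we know adapts the classical solution for random vectors~\cite{DL,OP,BJL}. For $A$ and $B$ of full rank, put $G=B^TB$ and
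\[
H=G^{-1/2}\bigl(G^{1/2}A^TA\,G^{1/2}\bigr)^{1/2}G^{-1/2}.
\]
One checks that $H$ is positive definite and that $HGH=A^TA$. Optimality of $BH$ then follows by expanding $\|(Y-BH)H^{-1/2}\|^2$ (compare~\cite[Section~5.3]{Rayn}), or by applying the Cauchy--Schwarz inequality in an eigenbasis of $H$, as Alfonsi and Jourdain do~\cite{AJ}. To reach Theorem~\ref{main}, one must still show that $BH=UV^TA$. For instance, $(BHB^T)^2=U\Sigma^2U^T$ and uniqueness of positive semidefinite square roots give $BHB^T=U\Sigma U^T$, after which one uses~\eqref{identity} and cancels $B^T$. Lemma~\ref{key} shows that this last identity and one Cauchy--Schwarz estimate already suffice. The construction of $H$, the verification of its properties and the uniqueness of square roots can all be omitted.

\subsection{Limitations}

The gain is in the proof. The corrected dataset is the one computed in~\cite{OJZM}, so we report no new experiments, and the side effects described there, such as values leaving the natural range of a feature, remain. We also do not present the weaker rank assumption as a new phenomenon. For random vectors, one nonsingular covariance matrix is known to be enough for uniqueness; see~\cite{OP} and the discussion in~\cite{AJ}.

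\section{Conclusion}

We have proved the correlation matching theorem of~\cite{OJZM} at full strength, for every choice of SVD and without a rank condition on the original data. Once the constraints are written in terms of a Gram matrix, centering, optimality and uniqueness all follow from the identity $ZB^T=U\Sigma U^T$, the Cauchy--Schwarz inequality and the cancellation of $B^T$.

\begin{thebibliography}{99}

\bibitem{Wang}
H.~Wang, S.~Sudalairaj, J.~Henning, K.~Greenewald, and A.~Srivastava.
Post-processing private synthetic data for improving utility on selected measures.
arXiv:2305.15538, 2023.

\bibitem{OJZM}
O.~Ounissi, N.~J\"averg\r{a}rd, A.~Zeghina, and A.~Muntean.
Optimal post-processing of synthetic data for Pearson correlation matching.
arXiv:2510.02405, 2025.

\bibitem{Schonemann}
P.~H. Sch\"onemann.
A generalized solution of the orthogonal Procrustes problem.
\emph{Psychometrika}, 31:1--10, 1966.

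\bibitem{Eldar}
Y.~C. Eldar.
Least-squares inner product shaping.
\emph{Linear Algebra and its Applications}, 348:153--174, 2002.

\bibitem{Camacho}
J.~Camacho, P.~Padilla, J.~D\'iaz-Verdejo, K.~Smith, and D.~Lovett.
Least-squares approximation of a space distribution for a given covariance and latent sub-space.
\emph{Chemometrics and Intelligent Laboratory Systems}, 105:171--180, 2011.

\bibitem{Elser}
V.~Elser.
Matrix product constraints by projection methods.
arXiv:1601.01003, 2016.

\bibitem{DL}
D.~C. Dowson and B.~V. Landau.
The Fr\'echet distance between multivariate normal distributions.
\emph{Journal of Multivariate Analysis}, 12:450--455, 1982.

\bibitem{OP}
I.~Olkin and F.~Pukelsheim.
The distance between two random vectors with given dispersion matrices.
\emph{Linear Algebra and its Applications}, 48:257--263, 1982.

\bibitem{BJL}
R.~Bhatia, T.~Jain, and Y.~Lim.
On the Bures--Wasserstein distance between positive definite matrices.
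arXiv:1712.01504, 2017.

\bibitem{AJ}
A.~Alfonsi and B.~Jourdain.
Quadratic Wasserstein distance between Gaussian laws revisited with correlation.
arXiv:2506.23742, 2025.

\bibitem{Rayn}
M.~Rayn, A.~Lee, W.~Cheng, and J.~Wong.
Conditional independence repair by linearized optimal transport.
arXiv:2612.34120, 2026.

\bibitem{GVL}
G.~H. Golub and C.~F. Van~Loan.
\emph{Matrix Computations}.
Johns Hopkins University Press, 4th edition, 2013.

\bibitem{BN}
J.~Bernstein and L.~Newhouse.
Old optimizer, new norm: An anthology.
arXiv:2409.20325, 2024.

\bibitem{tenBerge}
J.~M.~F. ten Berge.
Orthogonal Procrustes rotation for two or more matrices.
\emph{Psychometrika}, 42:267--276, 1977.

\end{thebibliography}

\end{document}
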